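# Sharp Identification and Optimal Rates for a Censored Location-Scale Regression Model

Claude

*Autonomous unpublished manuscript*

This article studies the nonparametric location-scale model with fixed censoring and a median-zero disturbance. Chen, Dahl, and Khan (2005) estimated the location function at the usual nonparametric rate, provided that it exceeds the censoring point with positive probability. We remove that requirement. Under their regularity assumptions, the location function is identified if and only if the infimum of the conditional censoring probability is at most 1/2. Contrary to a claim in their article, this can happen when every conditional median is censored.

For estimation we assume $d$ regressors with a density bounded above and below on a cube, location and scale functions of known smoothness $p$, a disturbance distribution function of known smoothness $s>1$, and two known upper quantile levels that are never censored. A single estimator then attains an explicit rate determined by the distribution of the censoring probability, whether or not the model is identified. A local lower bound of the same order holds at every model with bounded Fisher information. Over the identified models the optimal rate is $n^{-p/(2p+d)}+n^{-s/(2s+d-1)}$. If $p$ is an integer and $s>p(1-1/d)$, identification and standard continuity conditions give the normal limit that would hold if the disturbance quantiles were known.

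KEY WORDS: Censored regression; Identification at infinity; Minimax rate; Nonparametric quantile regression.

## 1. INTRODUCTION

The censored location-scale model is

$$y_i=\max\{\mu(x_i)+\sigma(x_i)\epsilon_i,\,0\},\tag{1}$$

where $x_i$ is a $d$-dimensional regressor with support $\mathcal X$, and $\epsilon_i$ is independent of $x_i$ with median 0. The functions $\mu$ and $\sigma$ and the distribution function $F$ of $\epsilon_i$ are unknown. The aim is to recover $\mu(x)$, including at points where it is negative.

Chen, Dahl, and Khan (2005), hereafter CDK, proved that $\mu$ is identified on all of $\mathcal X$ if $P(\mu(x_i)\ge0)>0$. Their main theorem gives an asymptotically normal estimator with rate $\delta_n=n^{-p/(2p+d)}$ for $p$-times differentiable $\mu$ and $\sigma$. That theorem needs

$$P(\mu(x_i)>0)>0,\tag{2}$$

because the estimator learns the disturbance quantiles from observations whose conditional median is bounded away from 0. In heavily censored data such observations may be scarce or absent.

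This article determines what can be done without (2). Let

$$\pi(x)=P(y_i=0\mid x_i=x),\qquad G(t)=P\{\pi(x_i)\le 1/2+t\}.$$

We first show that $\inf_x\pi(x)\le1/2$ is necessary and sufficient for identification. We then turn to regular designs on a cube, with two quantile levels that are uncensored everywhere. When $F$ has Hölder smoothness $s>1$, the optimal rate is $\delta_n+\omega_n$, where

$$\omega_n=\inf_{0<t\le1/2}\{t^s+V_n(t)^{1/2}\},\qquad V_n(t)=\frac1n\int_t^{1/2}\frac{du}{G(u)},\tag{3}$$

and $1/0=\infty$. The function $G$ is unrestricted, and the estimator does not know it. The lower bound holds near each model whose disturbance has bounded Fisher information. It follows that the CDK rate is attainable uniformly over the identified models exactly when $s\ge p(1-1/d)$. Under additional regularity conditions we also find the limiting distribution on both sides of this threshold.

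Several lines of work are related. The use of two upper quantiles is due to Chen and Khan (2000) and CDK. Pooling standardized residuals, so that lightly censored regions inform heavily censored ones, is the idea of Van Keilegom and Akritas (1999); see also Heuchenne and Van Keilegom (2010). Lewbel and Linton (2002) worked with a mean restriction. Linton, Mammen, Nielsen, and Van Keilegom (2011) obtained efficiency gains from a common error distribution, and Chen, Lu, Zhou, and Zhou (2018) treated truncated samples. To our knowledge, none of these gives the optimal rate for (1) when (2) fails or nearly fails.

Identification through a limit, and the slow rates it can bring, are familiar from Chamberlain (1986) and Khan and Tamer (2010). Chen and Lo (1997) found the rates of the product-limit estimator up to the endpoint of the support. The closest precedent for (3) is the work of Mou, Ding, Wainwright, and Bartlett (2023). They obtained instance-dependent rates, with exponents of the same form, for linear functionals over reproducing kernel spaces when a propensity score vanishes. Here the target is a quantile, and both the residuals and their censoring points must be estimated nonparametrically.

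Section 2 treats identification. Section 3 defines the estimator and states its properties, Section 4 gives analytic examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. IDENTIFICATION OF THE LOCATION FUNCTION

The following conditions condense assumptions I1–I5 of CDK.

- I1. $\epsilon_i$ is independent of $x_i$, $F(0)=1/2$, and $F$ has a density $f$ that is positive on $\mathbb R$.
- I2. Each regressor is discrete or continuous. The functions $\mu$ and $\sigma$ are continuous in the continuous regressors and bounded on bounded subsets of $\mathcal X$, and $\sigma>0$.

Two structures satisfying I1 and I2 are *equivalent* if they give the same conditional distribution of $y_i$ at every $x\in\mathcal X$. Write $c_\alpha=F^{-1}(\alpha)$ and $\lambda(x)=-\mu(x)/\sigma(x)$, so that $\pi(x)=F(\lambda(x))$. Let $\pi_*$ and $\lambda_*$ be the infima of $\pi$ and $\lambda$ over $\mathcal X$.

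**Theorem 1 (Necessity and sufficiency).** Suppose that I1 and I2 hold. Then $\sigma$ is identified up to a constant factor. Moreover:

(a) If $\pi_*\le1/2$, or equivalently $\sup_x\mu(x)/\sigma(x)\ge0$, then $\mu$ is identified at every point of $\mathcal X$.

(b) If $\pi_*>1/2$, then the location functions of the equivalent structures are exactly $\mu+r\sigma$ with $r<\lambda_*$. In particular, $\mu$ is identified at no point.

*Proof.* Let $(\tilde\mu,\tilde\sigma,\tilde F)$ be equivalent to $(\mu,\sigma,F)$. Quantiles above the censoring probability are observed, so

$$\mu(x)+c_\alpha\sigma(x)=\tilde\mu(x)+\tilde c_\alpha\tilde\sigma(x)\qquad\text{for }\pi(x)<\alpha<1.\tag{4}$$

Given two regressor values, subtract (4) at two levels that exceed both censoring probabilities. This shows that $\tilde\sigma/\sigma$ is constant, and we rescale so that $\tilde\sigma=\sigma$. Then (4) gives a constant $r$ such that $\tilde\mu=\mu+r\sigma$ and $c_\alpha-\tilde c_\alpha=r$ for all $\alpha>\pi_*$.

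Both quantile functions are continuous and strictly increasing. If $\pi_*\le1/2$, letting $\alpha\downarrow1/2$ gives $r=0$. If $\pi_*>1/2$, letting $\alpha\downarrow\pi_*$ gives $r=\lambda_*-\tilde c_{\pi_*}<\lambda_*$.

Conversely, let $\pi_*>1/2$ and $r<\lambda_*$. Because $F(\lambda_*)>1/2$, there is a distribution function $F_r$ with positive density and median $r$ that equals $F$ on $[\lambda_*,\infty)$. The structure $(\mu+r\sigma,\sigma,F_r(\cdot+r))$ satisfies I1 and I2. For $v\ge0$ it gives

$$P(y_i\le v\mid x_i=x)=F_r\{\lambda(x)+v/\sigma(x)\}=F\{\lambda(x)+v/\sigma(x)\},$$

so it is equivalent to the original structure. ∎

*Remark 1.* The abstract and Remark 1 of CDK state that identification is impossible when $\mu<0$ throughout $\mathcal X$. This is correct when $\mu/\sigma$ attains its supremum, but their assumptions allow unbounded supports. With a normal regressor, $\mu\equiv-1$, and $\sigma(x)=e^x$, part (a) applies. Their sufficiency argument needs only one point with $\mu\ge0$, and their Remark 3 notes that the disturbance quantiles above $\pi_*$ are then identified. Theorem 1 adds the unattained case and the identified set.

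## 3. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 3.1 Estimation Procedure

From now on $\mathcal X=[0,1]^d$. We fix smoothness orders $p>0$ and $s\ge1$, and levels $1/2<\alpha_1<\alpha_2<1$ whose conditional quantile functions $q_1,q_2$ are positive on $\mathcal X$. Write $c_j=c_{\alpha_j}$. Under the scale normalization $c_2-c_1=1$,

$$\sigma=q_2-q_1,\qquad \mu=q_1-c_1\sigma.$$

The difficulty is therefore to estimate the number $c_1$.

Let $h_n=n^{-1/(2p+d)}$, so that $\delta_n=h_n^p=(nh_n^d)^{-1/2}$. Following Chaudhuri (1991), a *local fit* at level $\alpha$ on a cube is a polynomial $q$ of degree less than $p$ that minimizes $\sum\rho_\alpha(y_i-q(x_i))$ over the observations in the cube. Here $\rho_\alpha(v)=v(\alpha-I[v<0])$.

*Stage 1. Pilot Estimation and Selection.* Split the sample into three parts whose sizes differ by at most one, and partition $\mathcal X$ into $\lceil1/h_n\rceil^d$ equal cubes. Local fits on these cubes from the first part give $\check q_1$, $\check q_2$, and $\check\sigma=\check q_2-\check q_1$. The second part gives $\tilde q_1$, $\tilde q_2$, and $\tilde\sigma$ in the same way.

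Fix $\nu\in(2p/(2p+d),1)$ and let $M=\lceil n^\nu\rceil$. Rank the third part by $-\check q_1(x_i)/\check\sigma(x_i)$ and retain the $M$ observations with the smallest values, breaking ties by index. These are the observations that appear least likely to be censored. Their residuals and residual censoring points are

$$e_i=\frac{y_i-\tilde q_1(x_i)}{\tilde\sigma(x_i)},\qquad u_i=-\frac{\tilde q_1(x_i)}{\tilde\sigma(x_i)}.$$

Label them so that $u_1\le\dots\le u_M$.

*Stage 2. Extrapolation to the Disturbance Median.* Let $N(z)=\#\{i\le M:u_i<z\}$, and define

$$\hat S(z)=\sum_{i\le M:\,y_i>0}\frac{I[e_i>z]}{N(e_i)},\qquad \hat v(z)=\frac1M+\int_z^{z\vee u_M}\frac{dr}{N(r)}.$$

The statistic $\hat S$ estimates the residual survivor function with inverse censoring weights, as in Koul, Susarla, and Van Ryzin (1981). The function $\hat v$ measures its variance and is infinite to the left of $u_1$. Bias and variance are balanced by the step length

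$$\hat t(z)=\min\{t>0:\hat v(z+t)\le t^{2s}\}.$$

With $K=\lceil s\rceil$ and the Richardson extrapolation weights $w_k=(-1)^{k-1}\binom Kk$, put

$$\hat F(z)=1-\sum_{k=1}^Kw_k\hat S\{z+k\hat t(z)\}.$$

For $\alpha\in\{.5,\alpha_1,\alpha_2\}$, let $\hat z_\alpha$ minimize

$$|\hat F(z)-\alpha|+\hat t(z)^s\tag{5}$$

over the multiples of $1/n$ in $[u_1-1,2]$. The estimator of $c_1$ is

$$\hat c=\frac{\hat z_{\alpha_1}-\hat z_{.5}}{\max(\hat z_{\alpha_2}-\hat z_{\alpha_1},\,1/2)}.\tag{6}$$

Set $\hat c=0$ if a pilot scale estimate is not positive or the construction is otherwise undefined.

*Stage 3. Estimation at the Point of Interest.* Take a cube in $\mathcal X$ of side $h_n$ that contains $x$, centered at $x$ when possible. Compute local fits $\hat q_1,\hat q_2$ on it from the whole sample, and set

$$\hat\sigma(x)=\hat q_2(x)-\hat q_1(x),\qquad\hat\mu(x)=\hat q_1(x)-\hat c\,\hat\sigma(x).$$

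*Remark 2.* The pilots are not undersmoothed. A pilot error acts on a residual as an affine map, so to first order the pooled residuals follow an affine image of $F$. The ratio (6) is invariant to that map. Unequal censoring points disturb this cancellation, which is why we retain only a vanishing fraction of the sample, with nearly equal $u_i$.

### 3.2 Asymptotic Properties

For $r>0$ and $k=\lceil r\rceil-1$, let $\|\cdot\|_r$ be the largest of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(r-k)$-Hölder constants of those of order $k$. Let $\mathcal P(L)$ be the class of models (1) satisfying I1 and the following conditions.

*Assumption A1 (Sampling).* The observations are iid, and $x_i$ has a density $g$ on $[0,1]^d$ with $1/L\le g\le L$.

*Assumption A2 (Location and scale).* $\|\mu\|_p\le L$, $\|\sigma\|_p\le L$, and $\sigma\ge1/L$.

*Assumption A3 (Disturbance).* $\|F\|_s\le L$, and $f\ge1/L$ on $[-1/L,\,c_2+1/L]$.

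*Assumption A4 (Upper quantiles).* $q_1\ge1/L$ on $\mathcal X$.

The class imposes neither identification nor a scale normalization. A bounded density corresponds to $s=1$, and a Hölder continuous density to some $s>1$. We say that $A_n=O_p(a_n)$ *uniformly* if

$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(L)}P(|A_n|>\Lambda a_n)=0,$$

where $a_n$ may depend on $P$.

**Theorem 2 (Rate of convergence).** Fix $x\in\mathcal X$. If $s>1$, then uniformly over $\mathcal P(L)$,

$$\hat\mu(x)-\mu(x)=O_p(\delta_n+\omega_n).$$

If $s=1$, the same holds with $\delta_n(\log n)^{3/2}$ in place of $\delta_n$.

The matching lower bound uses only alternatives that are no more heavily censored than the given model.

**Theorem 3 (Lower bound at each model).** Let $s\ge1$. There is a constant $c>0$, depending only on $(d,p,s,\alpha_1,\alpha_2,L)$, with the following property. Take any $n$, any $x\in\mathcal X$, and any $P\in\mathcal P(L)$ whose density $f$ is absolutely continuous with $\int (f')^2/f\le L$. Then there is $\bar P\in\mathcal P(2L)$, with the same $g$ and $\sigma$, with $\mu_{\bar P}\ge\mu_P$, and with $G_{\bar P}\ge G_P$, such that every estimator $T$ satisfies

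$$\max_{Q\in\{P,\bar P\}}Q\big[|T-\mu_Q(x)|\ge c\{\delta_n+\omega_n(P)\}\big]\ge1/4.$$

Without the condition on $f'$, the statement holds with $\delta_n$ deleted.

Call a rate *optimal* over a class if $\hat\mu(x)$ attains it uniformly and if, for all large $n$, every estimator errs by a fixed multiple of it with probability at least 1/4 at some model in the class.

**Corollary 1.** Let $s>1$ and $\gamma>0$, and let $L$ be sufficiently large. Over the models in $\mathcal P(L)$ with $G(t)\ge t^\gamma/L$ on $(0,1/2]$, the optimal rate is

$$n^{-p/(2p+d)}+n^{-s/\{2s+\min(\gamma,d)-1\}}.$$

Over all identified models in $\mathcal P(L)$, it is

$$n^{-p/(2p+d)}+n^{-s/(2s+d-1)}.$$

Both statements remain true if the classes are restricted to models satisfying (2).

Thus for $1<s<p(1-1/d)$, no estimator attains the CDK rate uniformly, even under (2).

The limiting distribution requires more notation. Let $p$ be an integer, normalize $c_2-c_1=1$, and write $\theta=(\mu,\sigma)'$. Let $\phi(v)$ be the vector of monomials of degree less than $p$. With integrals over $[-\frac12,\frac12]^d$, put $\mathbf Q=\int\phi\phi'$ and $\mathcal K(v)=\phi(0)'\mathbf Q^{-1}\phi(v)$. Define

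$$\mathbf B=\sum_{|A|=p}\frac{\partial^A\theta(x)}{A!}\int v^A\mathcal K(v)\,dv,\qquad
\mathbf V=\frac{\sigma(x)^2\int\mathcal K^2}{g(x)}\,\mathbf D\boldsymbol\Sigma\mathbf D',$$

where $A$ is a multi-index and

$$\mathbf D=\begin{pmatrix}c_2&-c_1\\-1&1\end{pmatrix},\qquad
\Sigma_{jk}=\frac{\min(\alpha_j,\alpha_k)-\alpha_j\alpha_k}{f(c_j)f(c_k)}.$$

These are the limiting bias and variance of Stage 3 when $c_1$ is known.

**Theorem 4 (Limiting distribution).** Fix a model in $\mathcal P(L)$ and an interior point $x$. Suppose that $p$ is an integer, that $\mu$ and $\sigma$ have continuous derivatives of order $p$, and that $f$ and $g$ are continuous.

(a) Suppose that either (i) condition (2) holds, or (ii) $s>1$ and $\omega_n=o(\delta_n)$. Then

$$n^{p/(2p+d)}\{\hat\theta(x)-\theta(x)\}\Rightarrow \mathrm N(\mathbf B,\mathbf V).$$

Condition (ii) holds at every identified model if $s>\max\{1,p(1-1/d)\}$.

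(b) Suppose that $s\ge2$ is an integer, $F^{(s)}$ is continuous, and $\mu(x)<0$. Suppose also that $G(t)\sim\kappa t^\gamma$ as $t\downarrow0$, with $\kappa>0$ and $\gamma\ge1+sd/p$. Let

$$t_n=\{n\kappa f(0)^\gamma(\gamma-1)/3\}^{-1/(2s+\gamma-1)}.$$

Then $\hat\mu(x)-\mu(x)=\delta_nU_{1n}+\sigma(x)t_n^sU_{2n}$, where $(U_{1n},U_{2n})$ converges in distribution to a pair of independent variables

$$U_1\sim\mathrm N(B_1,V_{11}),\qquad
U_2\sim\mathrm N\Big(\frac{(-1)^sF^{(s)}(0)}{f(0)},\ \frac1{f(0)}\sum_{j,k=1}^sw_jw_k(j\vee k)^{1-\gamma}\Big).$$

*Remark 3.* Case (i) is the regime of CDK, and is included to show that the new procedure covers it with a merely continuous $f$. In part (b), the two terms have the same order when $\gamma=1+sd/p$. For larger $\gamma$ the second term dominates. Because it comes from $\hat c$, the errors at different points are then perfectly correlated in the limit.

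## 4. ILLUSTRATION

Let $x_i$ be standard exponential, with $\mu(x)=-e^{-x}$, $\sigma\equiv1$, and standard normal disturbances. Every conditional median is strictly below the censoring point. In terms of the uniform regressor $e^{-x_i}$, Assumptions A1–A4 hold for any $\alpha_1>\Phi(1)$, and $\pi_*=1/2$. Since $d=1$, Theorem 4(a) gives the usual rate and limit with any $s>1$.

Next let $x_i$ be uniform on $[0,1]^3$, let $\mu$ be minus the sum of the coordinates, and let $\sigma$ be constant. Suppose that A3 and A4 hold with $s=2$ and that $F''$ is continuous. Then $G(t)\sim\kappa t^3$ and $\omega_n\asymp n^{-1/3}$. For $p=2$, Theorem 4(a) gives the rate $n^{-2/7}$. For $p=3$, both terms in Theorem 4(b) have order $n^{-1/3}$. For larger $p$ the rate stays at $n^{-1/3}$, and Theorem 3 shows that it cannot be improved.

## 5. CONCLUSIONS

The infimum of the censoring probability decides whether $\mu$ is identified. Under Assumptions A1–A4 with $s>1$, the distribution of that probability determines the optimal rate.

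Several questions remain open. For $s=1$, the upper and lower bounds differ by a factor $(\log n)^{3/2}$ in the term $\delta_n$. The procedure takes $p$ and $s$ as given. Unlike Theorem 1, the rate results require a regressor density bounded below on a cube, possibly after a known change of variables.

## APPENDIX: PROOFS

The letter $C$ denotes a positive constant that depends only on $(d,p,s,\alpha_1,\alpha_2,\nu,L)$ and may change between occurrences. Assumption A3 gives $(\alpha_2-\alpha_1)/L\le c_2-c_1\le L/2$. In Sections A.1 and A.4 we may therefore normalize $c_2-c_1=1$, at the cost of enlarging $L$. In those sections we also take $n\ge C$.

### A.1 Proof of Theorem 2

Put $\beta=\min(s-1,1)$ and

$$\eta_n=\delta_n\sqrt{\log n},\qquad \ell_n=(M/n)^{\min(p,1)/d}+\eta_n,\qquad r_n=\eta_n\ell_n^\beta\log n+M^{-1/2}.$$

Then $r_n=o(\delta_n)$ if $s>1$, and $r_n=O(\delta_n\log^{3/2}n)$ if $s=1$. In both cases $r_n\ge\eta_n^s$.

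The first lemma is a standard bound for local fits. We prove it because it is needed uniformly over $\mathcal P(L)$.

**Lemma A.1.** Let $\hat q$ be a local fit at level $\alpha_j$ on a cube in $\mathcal X$ of side $h\in[h_n/2,h_n]$, computed from a sample of size between $n/4$ and $n$. Then, with the supremum taken over the cube,

$$P(\sup|\hat q-q_j|>\Lambda\delta_n)\le Ce^{-\Lambda^2/C},\qquad 0<\Lambda\le\log n.$$

*Proof.* Let $q^\circ$ be the Taylor polynomial of $q_j$ of degree $\lceil p\rceil-1$ at the center $x^\circ$. On the cube, $|q^\circ-q_j|\le C\delta_n$. Let $\phi_i=\phi((x_i-x^\circ)/h)$ if $x_i$ is in the cube, and $\phi_i=0$ otherwise. Define the convex function

$$\Psi(b)=\sum_i\{\rho_{\alpha_j}(y_i-q^\circ(x_i)-b'\phi_i)-\rho_{\alpha_j}(y_i-q^\circ(x_i))\}.$$

By A2–A4, the conditional density of $y_i$ lies between $1/C$ and $C$ within distance $1/C$ of $q_j(x_i)$. Hence, for $|b|\le1/C$,

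$$E\Psi(b)\ge\delta_n^{-2}(|b|^2/C-C\delta_n|b|).$$

On the sphere $|b|=\Lambda\delta_n$ with $C\le\Lambda\le\log n$, this is at least $\Lambda^2/C$.

Let $Z=\sup_{|b|\le\Lambda\delta_n}|\Psi(b)-E\Psi(b)|$. The check function is 1-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, thm. 4.12) therefore bound the $L^k$ norm of $Z$ by $4\Lambda\delta_n$ times that of $|\sum_i\varsigma_i\phi_i|$, where the $\varsigma_i$ are independent random signs. By Bernstein's inequality the latter norm is at most $C(\sqrt k/\delta_n+k)$. Thus $(EZ^k)^{1/k}\le C\Lambda\sqrt k$ for $1\le k\le\delta_n^{-2}$.

Apply Markov's inequality with $k$ a small multiple of $\Lambda^2$. Except with probability $e^{-\Lambda^2/C}$, we have $\Psi>0=\Psi(0)$ on the sphere, and every minimizer then lies inside it. Adjusting the constants gives the lemma. ∎

Let $\mathcal E_n$ be the event that all pilot estimates have supremum error at most $C\eta_n$, and that at least $M$ observations of the third part satisfy $\lambda(x_i)\le\lambda_*+C\ell_n$. Then $P(\mathcal E_n)\to1$ uniformly. The first requirement follows from Lemma A.1 and a union bound. For the second, take a cube of side $C(M/n)^{1/d}$ containing a minimizer of $\lambda$, with expected count at least $2M$. Then use Chebyshev's inequality and the Hölder continuity of $\lambda$.

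We work on $\mathcal E_n$. Since $-q_1/\sigma=\lambda-c_1$, both $u_i$ and the ranking index are within $C\eta_n$ of $\lambda(x_i)-c_1$. The retained observations therefore satisfy

$$\lambda(x_i)\le\lambda_*+C\ell_n,\qquad u_M-u_1\le C\ell_n,\qquad -C\le u_1\le u_M\le-1/C.\tag{A.1}$$

Let $\mathcal F_n$ be generated by all the data except the retained responses, and let $E_n$ be expectation given $\mathcal F_n$. Conditionally on $\mathcal F_n$, the retained disturbances are iid with distribution $F$. Define

$$T_i(z)=\frac{\tilde q_1(x_i)+\tilde\sigma(x_i)z-\mu(x_i)}{\sigma(x_i)},\qquad \bar T=\frac1M\sum_{i\le M}T_i,\qquad H=F\circ\bar T,$$

and let $z_\alpha=\bar T^{-1}(c_\alpha)$. Then $e_i=\max\{T_i^{-1}(\epsilon_i),u_i\}$. The coefficients of each $T_i$ are within $C\eta_n$ of those of $z\mapsto z+c_1$. Because $\bar T$ is affine,

$$z_\alpha=c_\alpha-c_1+O(\eta_n),\qquad \frac{z_{\alpha_1}-z_{.5}}{z_{\alpha_2}-z_{\alpha_1}}=c_1.\tag{A.2}$$

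Monotonicity of $\hat v$ shows that $\hat t(z)$ is nonincreasing and $z+\hat t(z)$ is nondecreasing. Hence $\hat t$ is 1-Lipschitz. We also have

$$u_1-z\le\hat t(z)\le\max(1,u_M-z),\qquad \hat t(z)^s=M^{-1/2}\ \text{ for }z\ge u_M.\tag{A.3}$$

**Lemma A.2.** For $\mathcal F_n$-measurable $t>0$, let $\Xi(t)$ be the supremum of $|\hat F(z)-H(z)|$ over $z\in[u_1-1,2]$ with $\hat t(z)\le t$, taken as 0 if there is no such $z$. On $\mathcal E_n$,

$$E_n\Xi(t)\le C(t^s+r_n).$$

*Proof.* We first bound the bias of $\hat S$. Let $D_i=F\circ T_i-H$ and $\Delta_i=T_i-\bar T$. For $u_1\le z\le C$, the definition of $N$ gives

$$\begin{aligned}E_n\hat S(z)-\{1-H(z)\}&=\sum_i\int_{z\vee u_i}^\infty\frac{dD_i}{N}\\&=\sum_i\int_{z\vee u_i}^{z\vee u_M}\frac{dD_i}{N}-\frac1M\sum_iD_i(z\vee u_M).\end{aligned}\tag{A.4}$$

On bounded sets, $D_i=(f\circ\bar T)\Delta_i+O(\eta_n^{1+\beta})$. Since $\sum_i\Delta_i=0$, the last term of (A.4) is $O(\eta_n^{1+\beta})$.

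The same expansion and (A.1) bound the oscillation of $D_i$ on $[u_1,u_M]$ by $C\eta_n\ell_n^\beta$. On $(u_i,u_M]$ the function $1/N$ is nonincreasing and at most $1/i$. By the second mean value theorem, the $i$th integral in the second line of (A.4) is at most $C\eta_n\ell_n^\beta/i$ in absolute value. Summing over $i$ bounds (A.4) by $Cr_n$.

Next consider $\xi=\hat S-E_n\hat S$. For any independent pairs $(A_i,e_i)$ with square-integrable $A_i$,

$$E\sup_z\Big|\sum_i\{A_iI[e_i>z]-E(A_iI[e_i>z])\}\Big|^2\le16\sum_iEA_i^2.\tag{A.5}$$

To see this, symmetrize, order the terms by decreasing $e_i$, and apply Doob's $L^2$ inequality to the partial sums. Let $W_i=1/N(e_i)$ if $y_i>0$, and $W_i=0$ otherwise. For $z'\ge u_1$, take $A_i=W_iI[e_i>z']$. The densities of the $F\circ T_i$ are bounded, so

$$E_n\sup_{z\ge z'}\xi(z)^2\le16\sum_i\int_{z'\vee u_i}^\infty\frac{d(F\circ T_i)}{N^2}\le C\hat v(z').\tag{A.6}$$

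Every point $z+k\hat t(z)$ that enters $\Xi(t)$ lies in $[z',C]$, where $z'=\min\{z:\hat v(z)\le t^{2s}\}\ge u_1$. Thus the stochastic term contributes at most $Ct^s$ to $E_n\Xi(t)$.

Finally, the weights $w_k$ reproduce polynomials of degree less than $K$. Taylor's theorem gives $|H(z)-\sum_kw_kH(z+k\hat t(z))|\le C\hat t(z)^s$. Adding the three bounds proves the lemma. ∎

**Lemma A.3.** For $\alpha\in\{.5,\alpha_1,\alpha_2\}$, uniformly, $\hat z_\alpha-z_\alpha=O_p\{\hat t(z_\alpha)^s+r_n\}$.

*Proof.* Both points are bounded by $C$, so we may assume that $\hat t(z_\alpha)<1$. By (A.2) and (A.3), the grid then contains a point of $[z_\alpha,z_\alpha+1/n]$. Put $R=\hat t(z_\alpha)^s+r_n$. At that grid point, the criterion (5) is at most $\Xi(R^{1/s})+CR$.

By Lemma A.2, the minimum of (5) is at most $\Lambda R$ except with conditional probability $C/\Lambda$. In that case $\hat t(\hat z_\alpha)^s\le\Lambda R$, and so

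$$|H(\hat z_\alpha)-\alpha|\le\Lambda R+\Xi\{(\Lambda R)^{1/s}\}.$$

For $\Lambda\ge1$, a second use of Lemma A.2 bounds the last term by $\Lambda^2R$, except with conditional probability $C/\Lambda$. To finish, note that A3 and monotonicity give $|H(z)-\alpha|\ge|z-z_\alpha|/C$ on the grid. ∎

**Lemma A.4.** Uniformly, $\hat t(z_{.5})^s=O_p(\omega_n+r_n)$.

*Proof.* Let $J(t)$ count the observations in the third part with $\pi(x_i)\le1/2+t$. It is binomial with $n_3\ge n/4$ trials and success probability $G(t)$. By A3 and A4, each counted observation has $\lambda(x_i)\le Ct$.

Hence there is a constant $C_1$ such that, for $\eta_n\le t\le1/2$, the first $\min\{M,J(t)\}$ observations in the ranking have $u_i<z_{.5}+C_1t$. Because $J(1/2)=n_3\ge M$, it follows that

$$\hat v(z_{.5}+C_1t)\le\frac CM+C\int_t^{1/2}\frac{dr}{J(r)}.\tag{A.7}$$

The binomial inequality $E\{J(r)+1\}^{-1}\le1/\{n_3G(r)\}$ gives

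$$E\Big\{I[J(t)\ge1]\int_t^{1/2}\frac{dr}{J(r)}\Big\}\le CV_n(t).\tag{A.8}$$

Let $\tau=(\omega_n+r_n)^{1/s}\ge\eta_n$, and fix $\tau_0\in(0,1/4]$. If $\tau>\tau_0$, then $\hat t(z_{.5})\le C\le C\tau/\tau_0$. If $\tau\le\tau_0$, then (3) and monotonicity give

$$\frac{\tau}{nG(2\tau)}\le V_n(\tau)\le\tau^{2s}.$$

Consequently $P\{J(2\tau)=0\}\le e^{-1/(4\tau_0)}$. By (A.7) and (A.8), we have $\hat v(z_{.5}+2C_1\tau)\le\Lambda\tau^{2s}$ except with probability $e^{-1/(4\tau_0)}+C/\Lambda$. This inequality implies $\hat t(z_{.5})\le\max(2C_1,\Lambda^{1/(2s)})\tau$. Since $\tau_0$ can be taken arbitrarily small, the lemma follows. ∎

By (A.1) and (A.2), $z_{\alpha_j}>u_M$. Thus (A.3) and Lemmas A.3 and A.4 give

$$\hat z_{\alpha_j}-z_{\alpha_j}=O_p(r_n),\qquad \hat z_{.5}-z_{.5}=O_p(\omega_n+r_n).\tag{A.9}$$

The ratio (6) is Lipschitz on bounded sets, so (A.2) yields $\hat c-c_1=O_p(\omega_n+r_n)$. Theorem 2 now follows from Lemma A.1 and the identity

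$$\hat\mu-\mu=c_2(\hat q_1-q_1)-c_1(\hat q_2-q_2)-(\hat c-c_1)\hat\sigma.\tag{A.10}$$

∎

### A.2 Proof of Theorem 3

We use Le Cam's two-point method, in the spirit of Donoho and Liu (1991). It suffices to find, for each term of the bound, an admissible alternative that moves $\mu(x)$ by that order, with the two sample distributions within total variation distance 1/2.

*The term $\omega_n$.* Let $t=(\omega_n/2)^{1/s}$, which lies in $(0,1/2)$. By (3), $V_n(t)\ge t^{2s}$. Choose a finite $R$ so large that

$$k(u)=\min\{R,1/(nG(u))\}\,I[t\le u\le1/2]$$

has integral $v\ge t^{2s}/2$. Let $\varphi$ be a fixed smooth density supported in $(0,1)$, and put $m(u)=\int k(u+tr)\varphi(r)\,dr$. Then $m$ is supported in $[0,1/2]$, and

$$\int m=v,\qquad nGm\le1,\qquad \sup|m^{(j)}|\le Cvt^{-j-1}\quad(0\le j\le K).$$

The second property uses the monotonicity of $G$. For a small constant $a>0$, let $A=at^s$ and

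$$\psi(u)=A\int_{-\infty}^u\{2\varphi(2r+1)-m(r)/v\}\,dr.$$

This function is nonnegative, vanishes outside $(-1/2,1/2)$, and has $\psi(0)=A$. The bounds $\sup|\psi^{(j)}|\le CAt^{-j}$ imply $\|\psi\|_s\le Ca$ and $\sup|\psi'|\le Ca$.

For small $a$, the function $F_1=F-\psi(F-1/2)$ is a distribution function with $\|F_1-F\|_s\le Ca$. Its density is $f$ times a factor in $[1-Ca,1+Ca]$. Its median $r$ satisfies $A/C\le r\le CA$, and its $\alpha_2$ quantile is at most $c_2+CA$.

Let $\bar P$ have the structure $(\mu+r\sigma,\sigma,F_1(\cdot+r))$. Since $F_1\le F$, no conditional quantile falls and no censoring probability rises. Thus $G_{\bar P}\ge G_P$, and $\bar P\in\mathcal P(2L)$ when $a$ is small. The location function rises by at least $a\omega_n/C$ everywhere.

Given $x_i$, write $\Pi=\pi(x_i)-1/2$. The conditional chi-squared divergence of $\bar P$ from $P$ is

$$\frac{\psi(\Pi)^2}{\pi(x_i)}+\int_\Pi^{1/2}\psi'(u)^2\,du.$$

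If $\Pi\le0$, then $\psi(\Pi)\le CA\pi(x_i)$, and the first term is at most $CA^2$. If $\Pi>0$, the Cauchy–Schwarz inequality bounds the first term by the second. Averaging over $x_i$ gives

$$n\chi^2(\bar P,P)\le CA^2\Big\{nG(0)+v^{-2}\int nGm^2\Big\}\le\frac{CA^2}v\le Ca^2.$$

Here we used $nG(0)v\le\int nGm\le1/2$. The divergence between the sample distributions is at most $e^{Ca^2}-1$, which suffices for small $a$.

*The term $\delta_n$.* This is the usual construction (Stone 1980). Let $\varphi_0\ge0$ be smooth and compactly supported, with $\varphi_0(0)=1$. Replace $\mu$ by $\mu+a\delta_n\varphi_0((\cdot-x)/h_n)$. For small $a$ the new model lies in $\mathcal P(2L)$, and no censoring probability rises.

The information bound gives $\int\{\sqrt{f(z-r)}-\sqrt{f(z)}\}^2dz\le Lr^2/4$. Censoring cannot increase Hellinger distance. The squared Hellinger distance between the sample distributions is therefore at most $Ca^2nh_n^d\delta_n^2=Ca^2$.

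Using the construction that corresponds to the larger term proves the theorem. ∎

### A.3 Proof of Corollary 1

All the models considered have $\pi_*\le1/2$. Since $\pi$ is Hölder continuous of order $\min(p,1)$, A1 gives $G(t)\ge t^{d/\min(p,1)}/C$. Whenever $G(t)\ge t^{\gamma'}/C$ with $\gamma'>1$, we have $V_n(t)=O(t^{1-\gamma'}/n)$, and hence

$$\omega_n=O\{n^{-s/(2s+\gamma'-1)}\}.$$

This is $o(\delta_n)$ if $\gamma'<1+sd/p$. The cases $p<1$ and $\min(\gamma,d)\le1$ admit such a $\gamma'$. In the remaining cases take $\gamma'=\min(\gamma,d)$. Theorem 2 then gives the upper bounds, with $\gamma=d$ for the class of all identified models. The same argument proves the last assertion of Theorem 4(a).

For the lower bounds, let $\gamma_0=\min(\gamma,d)$ and $t=n^{-1/(2s+\gamma_0-1)}$. Take a uniform design, $\sigma\equiv1$, $F=\Phi$, and

$$\mu(x)=\frac{\Phi^{-1}(\alpha_1)}{2d}\big(t-t^{1-\gamma_0/d}|x|_1\big),$$

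where $|x|_1$ is the sum of the coordinates. For large $L$, this model lies in $\mathcal P(L/2)$ and has Fisher information at most $L/2$. It satisfies (2), and for large $n$ and $0<u\le1/2$,

$$G(u)\ge C^{-1}\min\{1,(t+u)^dt^{\gamma_0-d}\}\ge u^{\gamma_0}/C,\qquad G(2t)\le Ct^{\gamma_0}.$$

The second bound gives $V_n(t)\ge t^{2s}/C$, so $\omega_n\ge t^s/C$. The alternative supplied by Theorem 3 inherits both (2) and the lower bound on $G$, and so lies in the same class. ∎

### A.4 Proof of Theorem 4

We begin with Stage 3, in the notation of Lemma A.1. Put $R_n=\delta_n\sum_i\phi_i(\alpha_j-I[y_i\le q^\circ(x_i)])$. For fixed $b$,

$$\Psi(\delta_nb)=-b'R_n+\sum_i\int_0^{\delta_nb'\phi_i}\{I[y_i\le q^\circ(x_i)+r]-I[y_i\le q^\circ(x_i)]\}\,dr.$$

The last sum has variance $O(\delta_n)$. Its mean tends to $\frac12\tau_jb'\mathbf Qb$, where $\tau_j=g(x)f(c_j)/\sigma(x)$. A mean and variance calculation also gives

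$$R_n=\delta_n\sum_i\phi_i(\alpha_j-I[\epsilon_i\le c_j])+\tau_j\sum_{|A|=p}\frac{\partial^Aq_j(x)}{A!}\int v^A\phi(v)\,dv+o_p(1).$$

Pointwise convergence in probability of convex functions to a finite limit is uniform on compact sets (Pollard 1991). Since $R_n=O_p(1)$, the minimizer of $\Psi(\delta_nb)$ is $\tau_j^{-1}\mathbf Q^{-1}R_n+o_p(1)$. The Lindeberg theorem, applied jointly for $j=1,2$, yields

$$\delta_n^{-1}\mathbf D\begin{pmatrix}\hat q_1(x)-q_1(x)\\\hat q_2(x)-q_2(x)\end{pmatrix}\Rightarrow\mathrm N(\mathbf B,\mathbf V).\tag{A.11}$$

*Part (a).* By (A.10), it suffices to show that $\hat c-c_1=o_p(\delta_n)$. In case (ii) this follows from (A.9).

In case (i), $\lambda_*<0$ and $\omega_n\to0$. By (A.1), (A.2), and (A.9), each $z_\alpha$ and $\hat z_\alpha$ exceeds $u_M$ with probability tending to 1. For $z\ge u_M$, only the last term of (A.4) is present. By continuity of $f$ and $\sum_i\Delta_i=0$, it is at most

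$$o(1)\cdot\frac1M\sum_{i\le M}\sum_{j=1}^2|\tilde q_j(x_i)-q_j(x_i)|.$$

The retained regressors are independent of the second pilot, and Lemma A.1 gives $E\min\{|\tilde q_j(x')-q_j(x')|,C\eta_n\}\le C\delta_n$ at each $x'$. The display is thus $o_p(\delta_n)$.

By (A.3) and (A.6), the other errors in $\hat F$ on $[u_M,2]$ are $O_p(M^{-1/2})$. So $\hat F-H=o_p(\delta_n)$ uniformly there. Since $\hat t$ is constant on that interval, minimization of (5) gives $\hat z_\alpha-z_\alpha=o_p(\delta_n)$, as required.

*Part (b).* Write $z_0=z_{.5}$ and $f_0=f(0)$. Here $\lambda_*=0$, so $u_M-z_0=O(\ell_n)$. The condition on $\gamma$ gives $\delta_n=O(t_n^s)$, and hence

$$r_n=o(t_n^s),\qquad\eta_n=o(t_n),\qquad t_n^{1-2s}=o(M).$$

Also $\omega_n=O(t_n^s)$, so $\hat z_{.5}-z_0=O_p(t_n^s)$ by (A.9).

For fixed $r>0$, the number of observations in the third part with $\lambda(x_i)\le rt_n$ is binomial, with mean asymptotic to $r^\gamma t_n^{1-2s}/(\gamma-1)$. All of them are retained with probability tending to 1, because only $o_p(M)$ observations have $\lambda(x_i)\le2rt_n$. Since $u_i-z_0=\lambda(x_i)+O(\eta_n)$, we obtain

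$$t_n^{2s-1}N(z_0+rt_n)\xrightarrow{p}\frac{r^\gamma}{\gamma-1},\qquad t_n^{-2s}\hat v(z_0+rt_n)\xrightarrow{p}r^{1-\gamma}.\tag{A.12}$$

For the second limit, integrate the reciprocal of the first over $[r,R]$, using monotonicity. The remainder is controlled by (A.7), (A.8), and $V_n(Rt_n/C_1)=O(R^{1-\gamma}t_n^{2s})$; then let $R\to\infty$. It follows from (A.12) that $\hat t(z_0)/t_n\to1$ and $(u_M-z_0)/t_n\to\infty$ in probability.

Let $A_{ik}=W_iI[e_i>z_0+kt_n]$ for $1\le k\le s$. On $[z_0,u_M]$ the densities of the $F\circ T_i$ tend uniformly to $f_0$. Therefore

$$t_n^{-2s}\sum_iE_n(A_{ij}A_{ik})\xrightarrow{p}f_0(j\vee k)^{1-\gamma}.$$

Splitting at $u_M$ and applying the Cauchy–Schwarz inequality gives

$$\sum_i(E_nA_{ik})^2\le C\ell_n\hat v(z_0+t_n)+2/M=o_p(t_n^{2s}).$$

Each $A_{ik}$ is bounded by $1/N(z_0+t_n)=O_p(t_n^{2s-1})=o_p(t_n^s)$. By the Lindeberg theorem, the conditional distribution of $\{t_n^{-s}\xi(z_0+kt_n)\}_{k\le s}$ given $\mathcal F_n$ converges in probability to a centered normal distribution with covariances $f_0(j\vee k)^{1-\gamma}$.

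For $0<\varrho<1/2$, apply (A.5) with $W_i$ restricted to the event $|e_i-z_0-kt_n|\le\varrho t_n$. By (A.12), the squared oscillation of $t_n^{-s}\xi$ on this interval has conditional mean $O(\varrho)+o_p(1)$. Thus moving an evaluation point by $o_p(t_n)$ changes $\xi$ by $o_p(t_n^s)$.

Fix $\Lambda$. Uniformly over $|z-z_0|\le\Lambda t_n^s$, the Lipschitz property gives $\hat t(z)/t_n\to1$ in probability. Taylor's theorem then gives

$$\sum_kw_kH\{z+k\hat t(z)\}=\tfrac12+f_0(z-z_0)-(-1)^sF^{(s)}(0)t_n^s+o_p(t_n^s).$$

Define

$$Z_n=f_0^{-1}\Big\{(-1)^sF^{(s)}(0)+t_n^{-s}\sum_kw_k\xi(z_0+kt_n)\Big\}.$$

The bias (A.4) is $o(t_n^s)$. On the same range of $z$, the criterion (5) with $\alpha=.5$ therefore equals

$$f_0|z-z_0-t_n^sZ_n|+t_n^s+o_p(t_n^s).$$

Comparison with the grid point nearest $z_0+t_n^sZ_n$ shows that $\hat z_{.5}-z_0=t_n^s\{Z_n+o_p(1)\}$. By (A.2) and (A.9), $\hat c-c_1=-t_n^s\{Z_n+o_p(1)\}$. Equation (A.10) now gives the stated decomposition, with $U_{1n}$ the first coordinate of (A.11) and $U_{2n}=Z_n+o_p(1)$.

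Finally, $\lambda(x)>0$. By (A.1), the Stage 3 cube contains no retained observation with probability tending to 1. On that event $U_{1n}$ agrees with an $\mathcal F_n$-measurable variable. The conditional convergence of $Z_n$ then gives joint convergence to independent limits. ∎
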